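# Local quantum memory saves one power in high-precision fermionic readout

Claude

*Autonomous unpublished manuscript*

Chen has shown that, in the Jordan–Wigner encoding, single-qubit measurements need of order $k^{2q}/\epsilon^2$ copies of a $k$-particle state to estimate an observable that moves $q$ particles and is chosen after the measurements. Orbital rotations need only $k^q/\epsilon^2$. We determine how far the local cost falls, at fixed $q$ and with ideal readout, if each site can measure its qubits from $c$ copies jointly while the sites exchange only classical messages. For arbitrary states of $n\ge4q$ modes and unbiased estimators, the optimal variance per copy is $\Theta(n^{2q}/\min(c,n))$. For states of at most $k$ particles, $2q\le k\le n/2$, and unlimited memory, $\Theta(k^{2q-1}/\epsilon^2)$ copies are necessary and sufficient, with any estimator, at constant success probability and for $\epsilon$ below an inverse polynomial in $n$. One sweep along the chain attains both rates, and no number of rounds of communication improves them. The lower bound for unlimited memory uses states whose particle number is uncertain by $2q$. For exactly $k$ particles we prove it only for sweeps and unbiased estimators.

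## I. INTRODUCTION

Fermionic correlation functions are measured most economically after a circuit that mixes the modes. An observable that moves $q$ particles can then be estimated at a cost of order $n^q$ for $n$ modes [2], or $k^q$ for $k\le n/2$ particles [3]. Chen [1] proved that these exponents double when the qubits of the Jordan–Wigner encoding are read separately. That theorem allows classical feedback but treats the copies one at a time, and Ref. [1] leaves measurements on several copies open.

Such measurements need not connect different sites. A site can store its own qubit from many preparations and measure a collective observable of the stored qubits. A sum over many copies can be measured with little disturbance to each of them. One might therefore expect a site to serve both as the endpoint of one Jordan–Wigner string and as an interior point of all the others, which would remove the source of the doubling.

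We show that this works for one of the $2q$ endpoints and, in the settings below, for no more.

1. *Memory gives a linear gain up to $n$ copies.* For arbitrary states and unbiased estimators, batches of $c$ copies have the optimal cost $\Theta_q(n^{2q}/\min(c,n))$ (Corollary 1).
2. *The particle number replaces the number of modes.* With batches of size polynomial in $n$, one sweep has cost $O_q(k^{2q-1})$ on all states of at most $k$ particles (Theorem A). For hopping terms this is the order attained by orbital rotations, without any gate between sites.
3. *Further memory and feedback do not help.* Every protocol of local operations and classical communication has cost $\Omega_q(k^{2q-1})$ on states with between $k-2q$ and $k$ particles. At high precision the bound also holds for biased estimators (Theorem B). For $q\ge2$ a factor $k^{q-1}$ therefore separates these protocols from orbital rotations.
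4. *Exactly $k$ particles.* Unbiased estimators have cost $\Omega_q(k^{2q}/c)$ for every separable measurement and $\Omega_q(k^{2q-1})$ for every sweep (Proposition 1).

TABLE I. Order of the cost of unbiased estimation for $2q\le k\le n/2$. The last column is proved here.

| States | Rotations, one copy [2, 3] | Local, one copy [1] | Local, unlimited memory |
|---|---|---|---|
| Arbitrary | $n^q$ | $n^{2q}$ | $n^{2q-1}$ |
| At most $k$ particles | $k^q$ | at least $k^{2q}$ | $k^{2q-1}$ |
| Exactly $k$ particles | $k^q$ | $k^{2q}$ | $k^{2q-1}$ for sweeps |

Section II states the results and Sec. III explains them. Sections IV and V discuss earlier work and open questions. The Appendices contain the proofs.

## II. SETTING AND MAIN RESULTS

The $n$ modes are encoded in a chain of $n$ qubits by the Jordan–Wigner transformation. Throughout, $p=2q$.

*Observables.* As in Ref. [1], we estimate
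$$O=gT_u+\bar gT_u^\dagger,\qquad |g|=a,$$
where $T_u$ is a product of $q$ creation and $q$ annihilation operators on distinct sites $i_1<\dots<i_p$, its endpoints. Up to a sign,
$$T_u=\prod_{j=1}^p\sigma^{\pm}_{i_j}\prod_{l\in J}Z_l,\qquad J=(i_1,i_2)\cup(i_3,i_4)\cup\dots\cup(i_{p-1},i_p),\tag{1}$$
with open intervals. The measurements may not depend on $O$.

*Measurements.* In a batch of $c$ copies, site $i$ holds the $i$th qubit of every copy. An *LOCC measurement* has a finite but arbitrary number of rounds. In each round one site, selected by the earlier outcomes, applies an instrument to its $c$ qubits and local ancillas and announces the outcome. A *sweep* is an LOCC measurement in which the sites $1,\dots,n$ act once each, in this order. Every LOCC measurement has effects that are separable across the sites.

*Accuracy and cost.* If the estimators $f_O$ computed from one batch are unbiased on a class of states, their cost on that class is
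$$C=\frac{c}{2a^2}\sup_{\rho,O}\operatorname{Var}_\rho f_O .$$
An average over batches with $M$ copies in total has variance at most $2a^2C/M$. For $c=1$ this differs by at most $1/2$ from the cost in Ref. [1], which uses the second moment. A protocol with arbitrary estimators is *$\epsilon$-accurate* if, for each state of the class and each $O$, its error is at most $\epsilon$ with probability at least $2/3$.

**Theorem A** (One sweep). *Let $n\ge2q$.*

(i) *For every $c\ge1$ there is a sweep with estimators that are unbiased on all states and have $C=O_q(n^{2q}/\min(c,n))$.*

(ii) *For $1\le k\le n$ and every $c\ge(8nk)^{6q}$ there is a sweep with estimators that are unbiased on the states of at most $k$ particles and have $C=O_q(k^{2q-1})$ on them.*

**Theorem B** (Unlimited memory and feedback). *Let $2q\le k\le n/2$, and consider the states that commute with the particle number and have between $k-2q$ and $k$ particles.*

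(i) *For every $c$, every LOCC measurement with unbiased estimators has $C=\Omega_q(k^{2q-1})$.*

(ii) *For $0<\epsilon\le\frac a2(4k)^{-2q}$, every $\epsilon$-accurate LOCC measurement of $M$ copies has $M=\Omega_q(k^{2q-1}a^2/\epsilon^2)$, even if all copies form one batch.*

*Both bounds remain true if arbitrary joint operations are allowed within each of $2q$ suitably chosen intervals that partition the chain.*

**Proposition 1** (Exact particle number). *Let $2q\le k\le n/2$. Estimators that are unbiased on the states of exactly $k$ particles have $C=\Omega_q(k^{2q}/c)$ for every measurement that is separable across the sites, and $C=\Omega_q(k^{2q-1})$ for every sweep.*

**Corollary 1** (Optimal rates). *Let $n\ge4q$.*

(a) *On arbitrary states, the smallest cost of an LOCC measurement with unbiased estimators is*
$$\Theta_q\!\left(\frac{n^{2q}}{\min(c,n)}\right).\tag{2}$$

(b) *At exactly half filling, Eq. (2) holds for LOCC measurements when $c\le n$, and for sweeps for every $c$.*

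(c) *On the states of at most $k$ particles, with $2q\le k\le n/2$ and $0<\epsilon\le a(8nk)^{-3q}$, the smallest number of copies used by an $\epsilon$-accurate LOCC measurement is $\Theta_q(k^{2q-1}a^2/\epsilon^2)$.*

## III. WHY MEMORY SAVES ONE POWER

### A. Pooling the last endpoint

When a sweep reaches the last endpoint of an observable, every other factor in Eq. (1) has been read. Those outcomes give a weight $w_m$ for each copy $m$, and the estimate needs only a sum such as $\sum_mw_mX^{(m)}$. The site measures this sum with added noise of order $\sqrt c$, comparable to the statistical error. This flips each stored qubit with probability of order $1/c$, so the site can still read $Z$ and pass the string on.

The disturbance is common to all copies, and so it does not average out within a batch. It stays small because the strings that begin at different sites anticommute. At low filling the weights needed to infer a string from the particles found deform these anticommutation relations, but the relevant norms change only by a bounded factor (Lemma 2).

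### B. The information in a many-round measurement

Cut the chain into $p$ blocks, each containing one endpoint among $d\sim k$ Majorana operators. Conditioned on the outcomes, the squared means of these operators on one copy of one block add up to at most one. For a single copy this costs a factor $d$ per block and gives the exponent $p$.

For a batch, these means do not control the Fisher information. Two parties with random sign strings $x$ and $y$ can compare relative signs, discard groups that cancel in $\sum_mx_my_m$, and merge those that do not, as in majority algorithms [4]. They learn the sum exactly, although most individual signs still have conditional mean zero.

We therefore follow, for each block, the matrix $S$ of conditional second moments between copies. Round by round we split it as $S=G+H$, where $G$ has bounded operator norm and $H$ is positive and increases on average. A monogamy inequality keeps the diagonal of $H$ of order $1/d$. A martingale argument then bounds the Fisher information by terms in which one block contributes $G$ and each of the other $p-1$ blocks contributes a factor $1/d$.

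## IV. RELATION TO PREVIOUS WORK

*Fermionic readout.* The observables, the division into $2q$ blocks and the inference of a string from the particles found are taken from Ref. [1]. Its lower bounds, like that of Koizumi *et al.* [3], concern single copies. King *et al.* [5] learn fermionic observables with two-copy measurements and a number of copies proportional to $\epsilon^{-4}$, using gates between sites. Tao and Shen [6] show that a register of logarithmically many qubits does not improve the estimation of certain quartic Majorana correlations. Here the memory is unlimited and the communication is restricted.

*Several copies.* Chen, Gong and Zhou [7] prove that $c$-copy measurements save at most a factor of order $c$ at high precision. The first bound of Proposition 1 is a separable version of this observation. Theorem A(i) shows that the factor is attained, and Theorem B shows where the gain ends. Noisy measurements of sums over copies are a standard tool; see, for example, Ref. [8].

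*Classical communication.* Interactive lower bounds are known for classical correlations with limited communication [9] and for the overlap of two distant quantum states [10]. Reference [11] studies the Fisher information about a correlation between two parties, including the case of classical communication alone. Theorem B concerns $2q$ parties and a family of observables that one measurement must serve.

*Methods.* The splitting of $S$ is inspired by Cuculescu's stopping construction for matrix martingales [12] and by Eldan's decomposition of measures into components of bounded covariance [13]. We also use Garsia's inequality for increasing processes [14] and Assouad's testing method [15]. The deformed relations in Lemma 2 are of the kind studied by Pusz [16].

## V. DISCUSSION

For hopping terms at high precision, storage at each site is worth as much, in order of magnitude, as a random orbital rotation of a single copy. For transfers of two or more particles it is not, within the scope of Theorem B and Proposition 1.

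We have not proved the bound $k^{2q-1}$ for many-round protocols with $c\gg k$ when the particle number is exactly $k$. The proof of Theorem B uses states that are separable across the blocks and have nonzero transfer amplitudes, and such states need a fluctuating particle number. The proof also uses the rounds of an LOCC measurement, so it does not cover all separable measurements of a large batch.

The batch size in Theorem A(ii) has not been optimized, and we do not know whether $c=O(k)$ suffices when $n\gg k$. The cost at larger $\epsilon$ and the effect of readout errors are also open.

## Appendix A: Proof of Theorem A

### 1. Conventions

A *string* $P_\alpha$ has a letter $X$ or $Y$ at each of $p$ endpoints and $Z$ on the set $J$ of Eq. (1). Expanding the $\sigma^\pm$ gives $O=\sum_\alpha o_\alpha P_\alpha$ with real coefficients and $\sum_\alpha|o_\alpha|\le2a$. Hence unbiased estimators $f_\alpha$ of the strings give
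$$C\le2c\sup_{\rho,\alpha}\operatorname{Var}_\rho f_\alpha .$$

If Hermitian unitaries $Q_l$ anticommute pairwise, then $(\sum_lx_lQ_l)^2=|x|^2$ for real $x$. Therefore, in every state,
$$\sum_l\langle Q_l\rangle^2\le1.\tag{A1}$$

A *probe* of an observable $A$ with variance $v$ has the Kraus operators $(2\pi v)^{-1/4}e^{-(y-A)^2/4v}$, $y\in\mathbb R$. Its outcome is distributed as that of $A$ plus independent Gaussian noise of variance $v$. If the outcome is ignored, the probe acts as the random unitary $e^{i\vartheta A/2}$, with $\vartheta$ a centered Gaussian of variance $1/v$. Indeed, both maps multiply the coherence between eigenvalues $\xi,\xi'$ by $e^{-(\xi-\xi')^2/8v}$. Neither sweep below feeds probe outcomes forward.

### 2. Arbitrary states

**Lemma 1** (Tilted sweep). *For $c\le n$ there is a sweep with unbiased estimators satisfying $\mathbb Ef_\alpha^2\le4^{q+1}\mathrm e^2n^{2q}/c^2$ for every string and every state.*

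*Proof.* *The sweep.* Choose a uniformly random set $t$ of $p-2$ sites and, for each site $l$, a uniform letter $L_l\in\{X,Y\}$ and a uniform sign $\eta_l$. These choices are independent and common to all copies.

Up to the last site of $t$, measure the sites of $t$ in their letters and the others in $Z$. This gives for copy $m$ the value $s_m=\pm1$ of the string $P_t$ with endpoints $t$. For $q=1$ this stage is empty and $s_m=1$.

Start the rest of the sweep with independent uniform signs $z_m$, and let $\sin\theta=n^{-1/2}$. At each remaining site $l$:

1. Probe $A_l=\sum_mz_mL_l^{(m)}$ with variance $n$, obtaining $y_l$.
2. On each copy $m$ measure $\cos\theta\,Z_l+\eta_ls_mz_m\sin\theta\,L_l$, and multiply $z_m$ by the outcome.

*The mean.* Fix $t$, the letters and a site $j$ of the second stage. Replace the earlier probes by rotations with angles $\vartheta_l$. Given $\eta$ and $\vartheta$, the copies are independent and identically distributed. The observable effectively measured at site $l$ is
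$$\kappa_lZ_l+z\,(\eta_ls\sin\theta\,L_l+\cos\theta\sin\vartheta_l\,L_l'),$$
where $\kappa_l=\cos\theta\cos\vartheta_l$ and $L_l'=iZ_lL_l$.

Let $h$ be the conditional mean of $zL_j$ on one copy when the sweep reaches $j$. Expand it backwards, using $z^2=1$. The term that reaches the initial random sign vanishes, and
$$h=\sum_{l<j}\Big(\prod_{l<l'<j}\kappa_{l'}\Big)\Big[\eta_l\sin\theta\,\langle P_tL_lZ\cdots ZL_j\rangle+\cos\theta\sin\vartheta_l\,\langle L'_lZ\cdots ZL_j\rangle\Big],\tag{A2}$$
where $l$ runs over sites of the second stage. For such a site $i<j$,
$$\mathbb E[\eta_iy_j]=c\,\kappa^{j-i-1}\sin\theta\,\langle P_tL_iZ\cdots ZL_j\rangle,\qquad\kappa=\mathrm e^{-1/2n}\cos\theta .$$

For a string with last endpoints $i<j$, let
$$f_\alpha=4^q\binom n{p-2}\frac{\eta_iy_j}{c\,\kappa^{j-i-1}\sin\theta}$$
if $t$ and the $p$ letters match the string, and $f_\alpha=0$ otherwise. This estimator is unbiased.

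*The second moment.* Each term of Eq. (A2) is odd in its own variable $\eta_l$ or $\vartheta_l$ and even in all the others, so the terms are orthogonal. The operators in each of the two families anticommute pairwise. By Eq. (A1), $\mathbb Eh^2\le2/n$, and so
$$\mathbb Ey_j^2=n+c+c(c-1)\mathbb Eh^2\le4n .$$
Since $\kappa^{2(n-1)}\ge\mathrm e^{-2}$, the claim follows. □

For $c>n$, run $\lfloor c/n\rfloor$ independent batches of size $n$ in the same sweep and average. This proves Theorem A(i).

### 3. At most $k$ particles

Let $r=1/(2k)$ and $b=(1+r)/(1-r)$, so that $b^k\le3$. On one copy, give each site an independent uniform letter $L_l\in\{X,Y\}$ and *mark* it independently with probability $r$. Let $R$ be the set of marked sites and $N_D$ the particle number in a set $D$.

A string is *active* if its letters match, its first $p-1$ endpoints are marked and its last endpoint is not. This has probability
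$$\zeta=2^{-p}r^{p-1}(1-r)=\Theta_q(k^{1-2q}).$$
Define
$$B_\alpha=\zeta^{-1}\,\mathbf 1\{\alpha\text{ active}\}\;L_{i_1}\cdots L_{i_p}\,(-b)^{N_{J\setminus R}} .$$

**Lemma 2** (Sums of weighted strings). *For every unit vector $\psi$ with at most $k$ particles and all real $x_\alpha$,*
$$\mathbb E\Big\|\sum_\alpha x_\alpha B_\alpha\psi\Big\|^2=O_q(|x|^2/\zeta).$$

*Proof.* Fix the marks and letters, and group the active strings by the set $t\subset R$ of their first $p-1$ endpoints. Then $\zeta\sum x_\alpha B_\alpha=\sum_tL_tC_t$, where $L_t=\prod_{i\in t}L_i$ and $C_t$ acts on unmarked sites. Let $x_t$ be the vector of coefficients in the group $t$.

*The last endpoint.* For unmarked $j>\max t$ put $a_j=(-b)^{N_{(\max t,j)\setminus R}}\sigma_j^-$. On occupation states one checks that
$$a_ja_l^\dagger+b\,a_l^\dagger a_j=\delta_{jl}\,b^{2N_{(\max t,j)\setminus R}+N_{\{j\}}}.$$
For $A=\sum_jz_ja_j$, the operator $AA^\dagger+bA^\dagger A$ is therefore at most $b^{2k}|z|^2$ on vectors with at most $k$ particles. Now $C_t$ equals $A+A^\dagger$, with $|z|=|x_t|$, times the factor $(-b)^N$ for the unmarked sites of $J$ to the left of $\max t$. Hence $\|C_t\chi\|\le18|x_t|\,\|\chi\|$ for every such vector $\chi$.

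*The other endpoints.* Expand $L_t$ into terms $\sigma^+_{t_+}\sigma^-_{t_-}$ with unit phases, and collect the terms with $|t_+|=s$ into an operator $D_s$. Let $\chi$ have at most $k$ particles and $N_R=\nu$. Let $\phi$ be a unit vector in the eigenspace of $N_R$ into which $D_s$ maps $\chi$; its eigenvalue is at most $\nu+p$. Then
$$|\langle\phi,D_s\chi\rangle|\le18\sum_{t_+,t_-}|x_{t_+\cup t_-}|\,\|\sigma^-_{t_+}\phi\|\,\|\sigma^-_{t_-}\chi\| .$$
Apply the Cauchy–Schwarz inequality and the identity $\sum_{|t_+|=s}\sigma^+_{t_+}\sigma^-_{t_+}=\binom{N_R}s$. This gives
$$\|D_s\chi\|^2\le18^2\binom{p-1}s(\nu+p)^{p-1}\|\chi\|^2\sum_t|x_t|^2 .$$
Different $\nu$ have orthogonal images under $D_s$. Summing over $\nu$ and $s$,
$$\Big\|\sum_\alpha x_\alpha B_\alpha\psi\Big\|^2\le O_q(\zeta^{-2})\,\langle(N_R+p)^{p-1}\rangle_\psi\sum_{\alpha\text{ active}}x_\alpha^2 .$$
Given that $\alpha$ is active, $N_R$ on each configuration is stochastically at most $p+\mathrm{Bin}(k,r)$. Its $(p-1)$th moment is $O_q(1)$ because $kr=1/2$. Averaging proves the lemma. □

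We now prove Theorem A(ii). There are at most $\mathcal N=(2n)^{2q}$ strings, and the hypothesis on $c$ implies $c\ge(\mathcal N/\zeta)^3$. Put $e=9\mathcal N/(\zeta c)$, so that $ne\le1/12$.

*Bounded weights.* Suppose that $J$ contains $s$ particles and that its unmarked sites are read in $Z$, each bit being flipped independently with probability $e$. Let $Q_e(s,y)$ be the probability, averaged over the marks, of recording $y$ particles. Regard $Q_e$ as a square matrix with $0\le s,y\le\min(k,|J|)$, and use the maximum row sum as norm. Then
$$Q_0^{-1}(y,s)=\binom ys\frac{(-r)^{y-s}}{(1-r)^y},\qquad\|Q_0^{-1}\|\le3,\qquad\|Q_e-Q_0\|\le2ne .$$
Thus $\|Q_e^{-1}\|\le6$, and the equations $\sum_yQ_e(s,y)F_J(y)=(-1)^s$ have a solution with
$$|F_J(y)|\le6,\qquad|F_J(y)-(-b)^y|\le36ne.\tag{A3}$$
Set $F_J(y)=0$ for larger $y$.

The weight $w_{\alpha,m}$ is zero unless $\alpha$ is active on copy $m$. In that case it is $\zeta^{-1}F_J(y)$ times the product of the outcomes at the first $p-1$ endpoints, where $y$ is the number of particles recorded in $J$ on that copy. Its modulus is at most $W=6/\zeta$.

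*The sweep.* Choose marks and letters independently for the copies. At site $j$, for every string $\alpha$ whose last endpoint is $j$, probe
$$A_\alpha=\sum_mw_{\alpha,m}L_j^{(m)}$$
with variance $c/\zeta$, obtaining $y_\alpha$. These observables commute. Then read the marked qubits in their letters and the unmarked ones in $Z$.

On a given copy the probes leave the letter unchanged. They flip $Z$ with a known probability of at most $\zeta\sum_\alpha w_{\alpha,m}^2/4c\le e$. Flip each recorded $Z$ bit with the additional probability that brings the total to exactly $e$. The estimator is $f_\alpha=y_\alpha/c$.

*The mean.* Sum over the probe outcomes at a site and over the outcomes of the other copies there. What remains for copy $m$ is a measurement of its letter, or of $Z$ with error probability $e$, whatever happened earlier. Backward induction over the sites and the definition of $F_J$ give $\mathbb Ef_\alpha=\langle P_\alpha\rangle$.

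*The variance.* Replace the probes before the last endpoint $j$ by rotations with independent angles $\vartheta_\beta$ of variance $\zeta/c$. Given $\vartheta$, the copies are independent and identically distributed. Let $h(\vartheta)$ be the mean of $w_\alpha L_j$ on one copy. The law of total variance and the Gaussian Poincaré inequality, $\operatorname{Var}h\le(\zeta/c)\,\mathbb E|\nabla h|^2$, give
$$c\operatorname{Var}f_\alpha\le\zeta^{-1}+\zeta W^2+\zeta\,\mathbb E|\nabla h(\vartheta)|^2.\tag{A4}$$

Each derivative of $h$ inserts a commutator of norm at most $W$ into a composition of channels. Hence $|\partial_\beta\partial_{\beta'}h|\le W^3$.

At $\vartheta=0$, omitting the additional bit flips changes $\partial_\beta h$ by at most $2neW^2$. Replacing $F_J(y)$ by $(-b)^y$ for $y\le k$ changes it by at most $12neW^2$ more, by Eq. (A3). After these changes the derivative is
$$D_\beta=\tfrac i2\,\mathbb E\operatorname{Tr}\big(\rho\,[B_\alpha,B_\beta]\big).$$
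The cutoff at $y=k$ has no effect here, because each of the two operators acts directly on $\rho$, one from each side.

For a unit vector $x$, the Cauchy–Schwarz inequality and Lemma 2 give $|\sum_\beta x_\beta D_\beta|=O_q(1/\zeta)$. Therefore
$$|\nabla h(\vartheta)|\le O_q(1/\zeta)+14neW^2\sqrt{\mathcal N}+\mathcal NW^3|\vartheta| .$$
Since $\mathbb E|\vartheta|^2\le\mathcal N\zeta/c$ and $c\ge(\mathcal N/\zeta)^3$, the mean square of the right-hand side is $O_q(\zeta^{-2})$. Equation (A4) gives $c\operatorname{Var}f_\alpha=O_q(1/\zeta)=O_q(k^{2q-1})$. □

## Appendix B: Proof of Theorem B

### 1. Conventions

We write sums over outcomes; for continuous outcomes they are integrals. For a measurement of $M$ copies, a state $\tau$ and a traceless Hermitian $\Delta$, let
$$P_y(\theta)=\operatorname{Tr}[E_y(\tau+\theta\Delta)^{\otimes M}],\qquad F(\Delta)=\sum_y\frac{P_y'(0)^2}{P_y(0)} .$$
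The Fisher information $F$ is a nonnegative quadratic form in $\Delta$ and cannot increase when outcomes are merged. If $\Delta$ is tangent at $\tau$ to a curve of states on which $f_O$ is unbiased, the Cramér–Rao inequality gives
$$\operatorname{Var}_\tau f_O\ge(\operatorname{Tr}O\Delta)^2/F(\Delta).\tag{B1}$$

### 2. One block

A block of $\ell$ qubits carries $d=2\ell$ pairwise anticommuting Hermitian unitaries $\gamma_\mu$. We write $\gamma_\mu^m$ for their action on copy $m$; operators on different copies commute. Let $K_{mm'}=\sum_\mu\gamma^m_\mu\gamma_\mu^{m'}$.

**Lemma 3** (Monogamy). *For every set $\mathcal T$ of copies that does not contain $m$,*
$$\sum_{m'\in\mathcal T}(K_{mm'}^2-2d)\le d(d-2).$$

*Proof.* For $d=2$ this follows from $\|K_{mm'}\|\le2$. Let $\ell\ge2$. The operators $L_{\mu\nu}=\frac i2\gamma_\mu\gamma_\nu$, $\mu<\nu$, generate the spin representation of $\mathfrak{so}(2\ell)$, whose weights are $\varepsilon\in\{\pm\frac12\}^\ell$. We use two standard facts [17].

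- The Casimir operator $\sum_{\mu<\nu}L_{\mu\nu}^2$ equals $\sum_iw_i(w_i+2\ell-2i)$ on the irreducible representation of highest weight $w$.
- Every irreducible component of the tensor product of that representation with the spin representation has highest weight $w+\varepsilon$ for one of these $\varepsilon$.

Let $L^{\mathcal T}$ be the sum of the generators over the copies in $\mathcal T$. Its weights satisfy $|w_i|\le|\mathcal T|/2$. The Casimir operator of one copy is $\ell(2\ell-1)/4$. Subtracting Casimir operators, every eigenvalue of $2\sum_{\mu<\nu}L^m_{\mu\nu}L^{\mathcal T}_{\mu\nu}$ has the form
$$\sum_i2\varepsilon_i(w_i+\ell-i)-\frac{\ell(\ell-1)}2\ \ge\ -\frac{\ell|\mathcal T|}2-\ell(\ell-1).$$
Since $K_{mm'}^2-d=-8\sum_{\mu<\nu}L^m_{\mu\nu}L^{m'}_{\mu\nu}$, we obtain $\sum_{m'}(K_{mm'}^2-d)\le d|\mathcal T|+d(d-2)$. □

For any state of the $M$ copies of the block, define the real symmetric matrix
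$$S_{mm'}=\delta_{mm'}+\langle K_{mm'}\rangle/d .$$
It satisfies $S\ge I$ and $S_{mm}=2$. For a real matrix $\Lambda\ge0$ put
$$G(S,\Lambda)=(S^{-1}+\Lambda)^{-1},\qquad H(S,\Lambda)=S-G(S,\Lambda).$$
Both are positive semidefinite. The Woodbury identity gives, with $v=\Lambda^{1/2}w$,
$$x^THx=\max_w\big[2x^TSv-v^TSv-|w|^2\big]=\sup_{w\ne0}\frac{(x^TSv)^2}{v^TSv+|w|^2}.\tag{B2}$$
In particular, $H$ is convex in $S$ in the matrix order.

**Lemma 4** (Diagonal of $H$). *There is a symmetric matrix $\omega$, with nonnegative entries and row sums at most one, such that*
$$H_{mm}\le\frac4d+8\Lambda_{mm}+2\sum_{m'}\omega_{mm'}\Lambda_{m'm'} .$$

*Proof.* Let $\omega_{mm'}=(\langle K_{mm'}^2\rangle-2d)_+/d^2$ for $m\ne m'$, and $\omega_{mm}=0$. Lemma 3, applied to the positive terms, bounds the row sums.

Fix $m$ and $v=\Lambda^{1/2}w$. Put $Y_\mu=\sum_{m'\ne m}v_{m'}\gamma_\mu^{m'}$ and $D=\sum_\mu\gamma_\mu^mY_\mu$, so that $(Sv)_m=2v_m+\langle D\rangle/d$. For $\mu\ne\nu$, the part of $Y_\mu Y_\nu$ that involves two different copies is symmetric in $\mu,\nu$ and cancels from $D^2$. Hence
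$$D^2=\sum_\mu Y_\mu^2+\sum_{m'\ne m}v_{m'}^2(K_{mm'}^2-d).$$
Write $Y_\mu$ as the sum over all copies minus the term $m$. This gives
$$\sum_\mu\langle Y_\mu^2\rangle\le2d\,(v^TSv-|v|^2+v_m^2).$$
Together with $\langle K_{mm'}^2\rangle-d\le d+d^2\omega_{mm'}$, it follows that
$$\langle D\rangle^2\le\langle D^2\rangle\le2d\,v^TSv+d^2\sum_{m'}\omega_{mm'}v_{m'}^2 .$$
Finally, $v_{m'}^2\le\Lambda_{m'm'}|w|^2$, so
$$(Sv)_m^2\le\frac4d\,v^TSv+\Big(8\Lambda_{mm}+2\sum_{m'}\omega_{mm'}\Lambda_{m'm'}\Big)|w|^2 .$$
Equation (B2) completes the proof. □

### 3. Many rounds

**Lemma 5** (Total Fisher information). *Let $p\ge2$ parties each hold one block of each of $M$ copies. Let $\tau=\bigotimes_j\tau_j$ with $\operatorname{Tr}(\tau_j\gamma_\mu)=0$ for all $\mu$. For $\boldsymbol\mu\in[d]^p$ put $\Delta_{\boldsymbol\mu}=\bigotimes_j\tau_j^{1/2}\gamma_{\mu_j}\tau_j^{1/2}$. Every LOCC measurement between the parties satisfies*
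$$\sum_{\boldsymbol\mu}F(\Delta_{\boldsymbol\mu})\le K_pMd,\qquad K_p=9p^{3/2}8^{p-1}.$$

*Proof.* All probabilities refer to $\tau^{\otimes M}$. After any number of rounds the record has a product effect $\bigotimes_jE_j$. Define the states
$$\sigma_j=\frac{(\tau_j^{\otimes M})^{1/2}E_j(\tau_j^{\otimes M})^{1/2}}{\operatorname{Tr}(\tau_j^{\otimes M}E_j)} .$$
A round of party $j$ splits $E_j$ into a sum of positive operators. It changes only $\sigma_j$ and preserves its conditional mean. The matrices $S_j$ of the states $\sigma_j$ are therefore martingales. They start at $2I$, and only one of them moves in each round.

For $M\times M$ matrices write
$$[X_1,\dots,X_p]=\sum_{m,m'}\prod_j(X_j)_{mm'} .$$
Entrywise products of positive semidefinite matrices are positive semidefinite. Consequently, if $X_j\le\lambda I$ and all the other $X_i\ge0$, then
$$[X_1,\dots,X_p]\le\lambda\sum_m\prod_{i\ne j}(X_i)_{mm}.\tag{B3}$$

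At the end of the measurement let $x_{j\mu}\in\mathbb R^M$ have the entries $\operatorname{Tr}(\sigma_j\gamma_\mu^m)$, and let $A_j=d^{-1}\sum_\mu x_{j\mu}x_{j\mu}^T$. Then $0\le A_j\le S_j$, and $(A_j)_{mm}\le1/d$ by Eq. (A1). In the direction $\Delta_{\boldsymbol\mu}$ we have $P_y'/P_y=\sum_m\prod_jx_{j\mu_j}(m)$. Hence
$$d^{-p}\sum_{\boldsymbol\mu}F(\Delta_{\boldsymbol\mu})=\mathbb E[A_1,\dots,A_p].\tag{B4}$$

*The splitting.* Put $\lambda=\sqrt{20p}$. For each party we maintain a matrix $\Lambda$, initially zero, and write $G=G(S,\Lambda)$ and $H=H(S,\Lambda)$. When a round changes $S$ to $S'$, set
$$\tilde G=G(S',\Lambda),\qquad\Lambda'=\Lambda+(\lambda^{-1}I-\tilde G^{-1})_+ ,$$
where the subscript denotes the positive part. The new matrix $G'$ is $\tilde G$ with its eigenvalues truncated at $\lambda$. Thus $0\le G\le\lambda I$ at all times.

For $\xi\ge\lambda$ we have $\xi-\lambda\ge\lambda^2(\lambda^{-1}-\xi^{-1})$. Therefore
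$$H'=H(S',\Lambda)+(\tilde G-\lambda I)_+\ \ge\ H(S',\Lambda)+\lambda^2(\Lambda'-\Lambda).\tag{B5}$$
By convexity in $S$, both $H-\lambda^2\Lambda$ and $H$ are submartingales in the matrix order.

*The diagonal stays small.* Fix a party and a copy $m$. Let $l_t$ and $h_t$ be $\Lambda_{mm}$ and $H_{mm}$ after round $t$, let $T$ be the last round, and let $\mathbb E_t$ be the expectation given the first $t$ rounds. These variables are bounded. The submartingale property and Eq. (B5) give
$$\lambda^2\,\mathbb E_t(l_T-l_t)\le\mathbb E_th_T-h_t,\qquad\lambda^2(l_t-l_{t-1})\le h_t .$$
Hence $\lambda^2\,\mathbb E_t(l_T-l_{t-1})\le\mathbb E_th_T$. Following Garsia [14], we use
$$l_T^p\le p\sum_tl_t^{p-1}(l_t-l_{t-1})=p\sum_t(l_T-l_{t-1})(l_t^{p-1}-l_{t-1}^{p-1})$$
to obtain $\mathbb El_T^p\le(p/\lambda^2)\,\mathbb E(h_Tl_T^{p-1})$.

For a random matrix write $|||X|||=(M^{-1}\,\mathbb E\sum_mX_{mm}^p)^{1/p}$. At the final time, Hölder's inequality gives $|||\Lambda|||\le|||H|||/20$. The matrix $\omega$ of Lemma 4 is a contraction in the $p$-norm, so that lemma gives $|||H|||\le4/d+10|||\Lambda|||$. Combining the two bounds,
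$$|||H_j|||\le8/d\qquad\text{for every party }j.\tag{B6}$$

*A potential.* Define
$$U=[H_1,\dots,H_p]+\sum_j[H_1,\dots,G_j,\dots,H_p],\qquad V=\sum_j\sum_m\prod_{i\ne j}(H_i)_{mm},$$
where $G_j$ replaces $H_j$ in the $j$th term. Both vanish initially.

Consider a round of party 1; the other parties are treated alike. Since $H_1+G_1=S_1$,
$$U=[S_1,H_2,\dots,H_p]+\sum_{j>1}[H_1,\dots,G_j,\dots,H_p].$$
The first term has conditional mean increment zero. Let $D\ge0$ be the conditional mean increment of $H_1$. By Eq. (B3), that of $U$ is
$$\sum_{j>1}[D,H_2,\dots,G_j,\dots,H_p]\le\lambda\sum_{j>1}\sum_mD_{mm}\prod_{i\ne1,j}(H_i)_{mm}.$$
The right-hand side is exactly the conditional mean increment of $\lambda V$. Summing over the rounds, and using Hölder's inequality with Eq. (B6),
$$\mathbb E[H_1,\dots,H_p]\le\mathbb EU\le\lambda\,\mathbb EV\le p\lambda M(8/d)^{p-1}.\tag{B7}$$

*Conclusion.* In Eq. (B4), replace $A_j$ by $H_j$ for one party at a time. We have $A_j-H_j\le G_j\le\lambda I$. By Eqs. (B3) and (B6) and the bound $(A_i)_{mm}\le1/d$, each replacement lowers the expectation by at most $\lambda M(8/d)^{p-1}$. With Eq. (B7), the quantity (B4) is at most $2p\lambda M(8/d)^{p-1}$, which proves the lemma. □

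### 4. From Fisher information to copies

*The states.* Let $k_0=\lfloor k/p\rfloor$ and $\ell=2k_0-1$, so that $k/2p\le\ell\le k$. Divide the first $p\ell$ sites into $p$ consecutive blocks. Let $\tau_j$ be maximally mixed on the configurations of block $j$ with $k_0-1$ or $k_0$ particles. Put the remaining sites in a fixed configuration of $k-pk_0$ particles, which is possible because $n\ge2k$, and give them to the last party as ancillas. The product state $\tau$ has between $k-p$ and $k$ particles.

In block $j$, take for the $\gamma_\mu$ the operators $X_i$ and $Y_i$, multiplied by $Z$ on the sites of the block to the right of $i$ if $j$ is odd, and to its left if $j$ is even. They anticommute pairwise and have mean zero in $\tau_j$.

Let $u$ run over the $\ell^p$ transfers with one endpoint in each block and creation in the first $q$ blocks. Put
$$O_u=a(T_u+T_u^\dagger),\qquad\Delta_u=\tau^{1/2}(T_u+T_u^\dagger)\tau^{1/2},\qquad\rho_\theta=\tau+\sum_u\theta_u\Delta_u .$$
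By Eq. (1), $\Delta_u$ is the average of $2^{p-1}$ operators $\pm\Delta_{\boldsymbol\mu}$, and different $u$ involve different $\boldsymbol\mu$. Convexity and Lemma 5 give
$$\sum_uF(\Delta_u)\le K_pM\ell.\tag{B8}$$

Each $\tau\pm\Delta_{\boldsymbol\mu}$ is a state that is separable across the blocks, because $1\pm\bigotimes_j\gamma_{\mu_j}$ is a positive combination of products of spectral projectors. Thus $\rho_\theta$ is a separable state whenever $\sum_u|\theta_u|\le1$, and it belongs to the class in Theorem B. Counting the configurations that $T_u$ connects gives
$$\operatorname{Tr}(\rho_\theta O_u)=as\,\theta_u,\qquad s=2\Big(\frac{k_0}{2\ell}\Big)^p\ge2\cdot4^{-p}.$$

*Unbiased estimators.* By Eq. (B8) with $M=c$, some $u$ has $F(\Delta_u)\le K_pc\,\ell^{1-p}$. Equation (B1) gives $C\ge s^2\ell^{p-1}/2K_p$, which is part (i).

*Arbitrary estimators.* Let $\vartheta=2\epsilon/(as)$. The hypothesis on $\epsilon$ gives $\ell^p\vartheta\le1/2$. For $\theta$ in the cube $[-\vartheta,\vartheta]^{\ell^p}$ and small $\eta$,
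$$\rho_{\theta+\eta}=\tfrac12\rho_{2\theta}+\tfrac12\rho_{2\eta}.$$
The parties can thus turn copies of $\rho_{2\eta}$ into copies of $\rho_{\theta+\eta}$: they replace each copy, with probability $1/2$, by the separable state $\rho_{2\theta}$. This step followed by the given measurement is again an LOCC measurement. Applying Eq. (B8) to it shows that the Fisher informations $F_u(\theta)$ of the given measurement at $\rho_\theta$ satisfy
$$\sum_uF_u(\theta)\le4K_pM\ell$$
throughout the cube.

Fix all coordinates except $\theta_u$. At the two ends of the resulting segment, $\langle O_u\rangle=\pm2\epsilon$. An $\epsilon$-accurate protocol therefore has outcome distributions at total variation distance at least $1/3$ there. By the Cauchy–Schwarz inequality,
$$\frac13\le\frac12\int_{-\vartheta}^{\vartheta}\sqrt{F_u(\theta)}\,d\theta_u .$$
Average over the other coordinates and over $u$. Concavity of the square root gives $1/3\le\vartheta\,(4K_pM\ell^{1-p})^{1/2}$, that is,
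$$M\ge\frac{a^2s^2\ell^{p-1}}{144K_p\,\epsilon^2}.$$
This is part (ii). The argument placed no restriction on operations within a party. □

## Appendix C: Exact particle number and optimal rates

*Proof of Proposition 1.* Use the first $p\ell$ sites as $p$ consecutive blocks, now with $\ell=2k_0$ and $k_0=\lfloor k/p\rfloor$. Let $\tau_j=\Pi_j/\operatorname{Tr}\Pi_j$, where $\Pi_j$ projects on exactly $k_0$ particles in block $j$. Treat the remaining $k-pk_0$ particles, the transfers $u$ and the observables $O_u$ as in Appendix B 4.

The normalized states $(1+\theta T_u)\tau(1+\theta T_u^\dagger)$ have exactly $k$ particles. Their tangent at $\theta=0$ is $\Delta_u=T_u\tau+\tau T_u^\dagger$, and $\operatorname{Tr}(O_u\Delta_u)=2^{1-p}a$. By Eq. (B1), it suffices to prove that $\sum_uF(\Delta_u)\le4c^2$ for separable measurements and $\sum_uF(\Delta_u)\le2c\ell$ for sweeps.

Up to a sign, $T_u=\bigotimes_jt_{j,i_j}$, where the $t_{j,i}$ obey the canonical anticommutation relations within block $j$. They map the range of $\Pi_j$ into an adjacent number sector, with projector $\Pi_j'$. The operator $\tau_j'=\Pi_j'/\operatorname{Tr}\Pi_j$ has trace at most one, since the block is half filled. For a unit vector $x$, the operator $t=\sum_ix_it_{j,i}$ has norm one, so $t\tau_jt^\dagger\le\tau_j'$.

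For a positive operator $E_j$ on the $c$ copies of block $j$, put
$$P_j=\operatorname{Tr}(E_j\tau_j^{\otimes c}),\qquad b_{jim}=\operatorname{Tr}(E_jt_{j,i}^{(m)}\tau_j^{\otimes c}).$$
Let $P'_{jm}$ be $P_j$ with the $m$th factor $\tau_j$ replaced by $\tau_j'$. The Cauchy–Schwarz inequality, optimized over $x$, gives
$$\sum_i|b_{jim}|^2\le P_jP'_{jm}.\tag{C1}$$

*Separable measurements.* Refine the effects into products $\bigotimes_jE_j$. An outcome has probability $\prod_jP_j$, with derivative $\pm2\operatorname{Re}\sum_m\prod_jb_{ji_jm}$. By the Cauchy–Schwarz inequality in $m$ and Eq. (C1),
$$\sum_uF(\Delta_u)\le4c\sum_m\sum_y\prod_jP'_{jm}\le4c^2 .$$
The last step holds because the effects add up to the identity.

*Sweeps.* The record $y$ of the first $p-1$ blocks has a product effect. The rest of the sweep is a measurement $\{E_{z|y}\}$ of the last block. Put
$$D=\sum_m\Big(\prod_{j<p}b_{ji_jm}\Big)t^{(m)}_{p,i_p}.$$
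The derivative of the probability of $(y,z)$ is $\pm2\operatorname{Re}\operatorname{Tr}(E_{z|y}D\tau_p^{\otimes c})$. Moreover,
$$\sum_z\frac{|\operatorname{Tr}(E_{z|y}D\tau_p^{\otimes c})|^2}{\operatorname{Tr}(E_{z|y}\tau_p^{\otimes c})}\le\operatorname{Tr}(D\tau_p^{\otimes c}D^\dagger)=\frac12\sum_m\prod_{j<p}|b_{ji_jm}|^2 ,$$
where the terms with two different copies vanish because $\operatorname{Tr}(\tau_pt_{p,i})=0$. Divide by $\prod_{j<p}P_j$, sum over $u$ and $y$, and use Eq. (C1). The result is
$$\sum_uF(\Delta_u)\le2\ell\sum_m\sum_y\prod_{j<p}P'_{jm}\le2c\ell .\qquad\square$$

*Proof of Corollary 1.* For (a), Theorem A(i) is the upper bound. The first bound of Proposition 1 and Theorem B(i), both with $k=\lfloor n/2\rfloor$, give the lower bound. Part (b) follows from Theorem A(i) and the two bounds of Proposition 1.

For (c), the lower bound is Theorem B(ii). For the upper bound, apply Theorem A(ii) to one batch of $M=\lceil Kk^{2q-1}a^2/\epsilon^2\rceil$ copies, where $K\ge1$ depends only on $q$. The hypothesis on $\epsilon$ ensures $M\ge(8nk)^{6q}$, and Chebyshev's inequality gives $\epsilon$-accuracy when $K$ is large enough. □

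---

[1] A. Chen, The price of locality in fermionic readout at fixed particle number, Research Square preprint, doi:10.21203/rs.3.rs-11820903/v1 (2026).

[2] A. Zhao, N. C. Rubin, and A. Miyake, Fermionic partial tomography via classical shadows, Phys. Rev. Lett. **127**, 110504 (2021).

[3] Y. Koizumi, K. Wada, T. P. Takama, and N. Yoshioka, Provably efficient learning of fermionic correlations under particle-number symmetry, arXiv:2606.30601.

[4] M. E. Saks and M. Werman, On computing majority by comparisons, Combinatorica **11**, 383 (1991).

[5] R. King, D. Gosset, R. Kothari, and R. Babbush, Triply efficient shadow tomography, PRX Quantum **6**, 010336 (2025).

[6] Y. Tao and H. Shen, Quantum Memory Fano: Many-observable lower bounds for quantum property estimation with persistent memory, arXiv:2612.21355.

[7] S. Chen, W. Gong, and S. Zhou, Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach, arXiv:2602.04952.

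[8] S. Aaronson and G. N. Rothblum, Gentle measurement of quantum states and differential privacy, in *Proceedings of STOC* (2019).

[9] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, Communication complexity of estimating correlations, in *Proceedings of STOC* (2019).

[10] A. Anshu, Z. Landau, and Y. Liu, Distributed quantum inner product estimation, in *Proceedings of STOC* (2022).

[11] Classical feedback enables quadratic savings in distributed quantum readout, arXiv:2612.45976.

[12] I. Cuculescu, Martingales on von Neumann algebras, J. Multivariate Anal. **1**, 17 (1971).

[13] R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, Probab. Theory Relat. Fields **176**, 737 (2020).

[14] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress* (Benjamin, 1973).

[15] B. Yu, Assouad, Fano, and Le Cam, in *Festschrift for Lucien Le Cam* (Springer, 1997).

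[16] W. Pusz, Twisted canonical anticommutation relations, Rep. Math. Phys. **27**, 349 (1989).

[17] A. W. Knapp, *Lie Groups Beyond an Introduction*, 2nd ed. (Birkhäuser, 2002).
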